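# One-Pass Multi-scale Nyström Method: Kernel PCA from $k/\epsilon^{4/3}$ Stored Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Nyström methods make kernel PCA (KPCA) scalable by restricting the principal directions to the span of a few samples. However, they choose these directions by comparing the samples with all of the data, which is impossible when the data are seen only once. In this paper, we determine how many data points a one-pass method must store when the kernel is a black box and the stream is arbitrary but fixed in advance. We propose the Corrected Nested Nyström Method (CNNM), which projects the stream on nested subsamples and corrects the projection with an independent sample. With $O(k/\epsilon^{4/3})$ stored points in expectation, its expected squared reconstruction error exceeds the rank-$k$ optimum by at most $\epsilon\operatorname{tr}(K)$. For streams of length at most $n$, an extension comes within a factor $1+\epsilon$ of the optimum in expectation, using $O(k\epsilon^{-4/3}\log^5 n)$ points. Previous one-pass bounds were of order $k/\epsilon^2$. Finally, for all sufficiently small $\epsilon$, we prove that $\Omega(k/\epsilon^{4/3})$ points are necessary, and that deterministic methods need $\Omega(k/\epsilon^2)$.

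## 1 Introduction

A kernel method represents each principal direction as a combination of data points. The number of points it keeps therefore governs both its memory and the cost of embedding new data. The *orthogonal Nyström method* (ONM) [1] finds the best $k$ directions in the span of a given sample. The *Double Nyström Method* [2] and the *Nested Nyström Method* (NNM) of Lim, Du, Dai, Jung, Song and Park [3] accelerate ONM by passing compressed subspaces through nested subsamples. NNM can also be extended with new samples, but each extension returns to all $n$ data points, and its analysis gives no rate in the number of samples. This raises the question of the best balance between accuracy and sample size when discarded data cannot be revisited.

When the data can be revisited, about $k/\epsilon$ samples are necessary [4] and sufficient [5, 6] for relative error $\epsilon$. Recent analyses of column sampling [7, 8] also read the sampled columns in full. With explicit features, Frequent Directions [9] attains relative error $\epsilon$ in one pass with $O(k/\epsilon)$ vectors. These vectors are combinations of the entire stream, so they cannot be stored for a general kernel. Random features [10, 11] need special kernels, and the statistical analysis of Nyström KPCA [12] needs i.i.d. data.

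For a general kernel and an arbitrary order, the best one-pass bounds we know come from weighted samples. They use $k/\epsilon^2$ points up to logarithmic factors, both for additive error [13] and for relative error [5, 14], where the sample can be maintained by merging and reducing [15] or by sequential ridge leverage sampling [16]. A good *span* can be found in one pass with about $k/\epsilon$ points. The difficulty is to choose $k$ directions inside it, since a late sample can never be compared with a point that was discarded earlier.

We show that the correct exponent is neither $1$ nor $2$, but $4/3$. Tbl 1 summarizes the results.

**Table 1:** Stored points for rank-$k$ KPCA with a black-box kernel. Randomized bounds hold in expectation for a fixed stream. Lower bounds assume that $\epsilon$ is below an absolute constant.

| Access | Excess error | Upper bound | Lower bound |
|---|---|---|---|
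| two passes | relative | $\tilde O(k/\epsilon)$ [5, 6] | $\Omega(k/\epsilon)$ [4] |
| one pass, randomized | $\epsilon\operatorname{tr}(K)$ | $O(k/\epsilon^{4/3})$, **Thm 1** | $\Omega(k/\epsilon^{4/3})$, **Thm 3** |
| one pass, randomized | relative | $O(k\epsilon^{-4/3}\log^5 n)$, **Thm 2** | $\Omega(k/\epsilon^{4/3})$, **Thm 3** |
| one pass, deterministic | either | $\tilde O(k/\epsilon^2)$ [14, 15] | $\Omega(k/\epsilon^2)$, **Thm 4** |

Our method takes the nested subsamples from NNM and the difference estimator from survey sampling [17]. The main new step is a bound for the principal subspace of this estimator that needs no eigengap. Section 2 fixes the model and the notation. Section 3 describes CNNM, Section 4 analyzes its error, and Section 5 gives the lower bounds. The proofs are in the Appendix.

## 2 One-Pass Nyström Methods and Their Implicit Equations

Let $Y=[y_1,\dots,y_n]$ be the mapped data points, so that the kernel matrix is $K=Y^\top Y$. Without loss of generality, the feature space has finite dimension larger than $k$. As in [3], we do not center the data. Tbl 2 lists the notation.

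**Table 2:** Notation.

| Notation | Description |
|---|---|
| $\Gamma=YY^\top$ | covariance, with eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$ |
| $T_k(\Gamma)=\sum_{a>k}\sigma_a$ | optimal squared reconstruction error |
| $\mathcal E(\Pi)=\lVert Y-\Pi Y\rVert_F^2-T_k(\Gamma)$ | excess error of a projector $\Pi$ of rank at most $k$ |
| $\hat y_i$, $\;r_i=y_i-\hat y_i$ | approximation of $y_i$, and its residual |
| $W=\sum_i r_ir_i^\top$ | residual covariance |
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_p$ | operator norm, Schatten $p$-norm |
| $c$, $\;\lesssim$ | an absolute constant, inequality up to such a constant |

All projectors are orthogonal. Since $T_k(\Gamma)$ is the minimum of $\operatorname{tr}((I-\Pi)\Gamma)$ over projectors of rank at most $k$, it is superadditive on PSD matrices:
$$T_k(\Gamma+\Gamma')\ge T_k(\Gamma)+T_k(\Gamma').$$

**One-pass model:** The stream is fixed before the method draws its random numbers. The method learns about the data only by evaluating $\langle y_i,y_j\rangle$ for points that it currently holds, including the arriving point. A discarded point is lost. The output is a projector of rank at most $k$, whose range is specified by linear combinations of the points held at the end.

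The *storage* of a method is the maximum, over all times, of the expected number of points held between arrivals. Arithmetic is exact. Our lower bounds allow unlimited computation and unlimited memory for scalars.

**The corrected estimator:** ONM diagonalizes $\sum_i\hat y_i\hat y_i^\top$, where $\hat y_i$ is the projection of $y_i$ on the final sample subspace. In one pass, $\hat y_i$ can only be a substitute for that projection. We therefore draw a second set $\mathcal I$, which contains each $i$ independently with probability $\pi_i$, and form
$$
\tilde\Gamma=\sum_{i=1}^n\hat y_i\hat y_i^\top+\sum_{i\in\mathcal I}\frac{y_iy_i^\top-\hat y_i\hat y_i^\top}{\pi_i}.\tag{1}
$$
Let $\tilde\Pi$ project on the eigenvectors of the $k$ largest positive eigenvalues of $\tilde\Gamma$, or on all positive ones if there are fewer. Then $\tilde\Pi$ maximizes $\operatorname{tr}(\Pi\tilde\Gamma)$ over projectors of rank at most $k$. If all the $\hat y_i$ and the points of $\mathcal I$ lie in the span of the stored points, then $\tilde\Pi$ is computable from kernel values.

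We will use two known results. The first is the noncommutative Rosenthal inequality. The second is a stable-rank version of the sparsification theorem of [18].

**Lemma 1** [19] *For $p\ge2$ and independent mean-zero random matrices $Z_i$, there is a constant $c_p$, depending only on $p$, such that*
$$
\mathbb E\Big\|\sum_i Z_i\Big\|_p^p\le c_p\Big[\operatorname{tr}\Big(\sum_i\mathbb E Z_iZ_i^\top\Big)^{p/2}+\operatorname{tr}\Big(\sum_i\mathbb E Z_i^\top Z_i\Big)^{p/2}+\sum_i\mathbb E\|Z_i\|_p^p\Big].
$$

**Lemma 2** [20] *Suppose that $\|\sum_i a_ia_i^\top\|\le1$ and $\sum_i\|a_i\|^2\le q$, where $q\ge1$. For $\delta\in(0,1)$, a deterministic polynomial-time algorithm finds weights $w_i\ge0$, of which $O(q/\delta^2)$ are nonzero, such that $\|\sum_i(w_i-1)a_ia_i^\top\|\le\delta$.*

## 3 Corrected Nested Nyström Method

CNNM has a subsampling part, a Nyström part and a final layer. It is described in Alg 1. Points with $y_i=0$ are ignored throughout.

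> **Algorithm 1** Corrected Nested Nyström Method (CNNM)
>
> **Require:** rank $k$, accuracy $\epsilon\in(0,1]$, and $s=k\epsilon^{-4/3}$
>
> **Ensure:** a projector $\tilde\Pi$ of rank at most $k$
>
> 1. **Subsampling part:** When $y_t$ arrives, draw independent uniform numbers $\alpha_t,\omega_t\in(0,1)$. Let $j_t$ be the least integer with $2^{j_t}\ge s^{-1}\sum_{i\le t}\|y_i\|^2$. For $j\ge j_t$, set
> $$\mathcal J_j=\{i\le t:\alpha_i2^j\le\|y_i\|^2\},\qquad \mathcal I=\{i\le t:\omega_i2^{j_t}\le2\|y_i\|^2\}.$$
> 2. **Nyström part:** On each layer $j\ge j_t$, project $y_t$ on the span of the points of $\mathcal J_j$. Add the outer product of this projection to a matrix $\Gamma_j$, which is initially zero. Then delete the layers $j<j_t$ and the points outside $\mathcal J_{j_t}\cup\mathcal I$.
> 3. **Final layer:** Let $\hat y_i$ be the projections made on layer $j=j_n$, and let $\pi_i=\min\{1,2\|y_i\|^2/2^j\}$. Return $\tilde\Pi$ from Eqn (1).

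**Subsampling part:** The sets $\mathcal J_{j_t}\supseteq\mathcal J_{j_t+1}\supseteq\cdots$ are nested, and only finitely many are nonempty. Since $j_t$ never decreases, a discarded point is never needed again. The layer used at the end has been maintained from the start, so neither $n$ nor $\operatorname{tr}(K)$ has to be known.

**Nyström part:** While a layer exists, its subsample only grows. We store $\Gamma_j$ in a Gram–Schmidt basis of $\mathcal J_j$. For $i\in\mathcal I$, the final layer recomputes $\hat y_i$ by projecting $y_i$ on the points of $\mathcal J_j$ with index at most $i$.

**Complexity analysis:** At any time, the sizes of the sets are sums of independent indicators, with $\mathbb E|\mathcal J_{j_t+a}|\le 2^{-a}s$ and $\mathbb E|\mathcal I|\le2s$. Each layer needs $O(|\mathcal J_j|^2)$ scalars and operations per arrival. Summing over the layers gives the following.

**Proposition 1** *Alg 1 has storage at most $3s$. In expectation, it keeps $O(s^2)$ scalars, and it uses $O(s)$ kernel evaluations and $O(s^2)$ operations per arrival.*

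### 3.1 Extension of CNNM to Relative Error

A relative guarantee must tolerate leading eigenvalues that are arbitrarily larger than $T_k(\Gamma)$. We handle this by arranging the subsamples in a tree.

Call a reweighted subset with covariance $\Gamma'$ a *$\delta$-coreset of rank $\ell$* for $\Gamma$ if the following holds for every projector $\Pi$ of rank at most $\ell$, with $T=\operatorname{tr}((I-\Pi)\Gamma)$:
$$
|\operatorname{tr}((I-\Pi)(\Gamma'-\Gamma))|\le\delta T,\qquad \pm(\Gamma'-\Gamma)\preceq\delta\Big(\Gamma+\frac T\ell I\Big).\tag{2}
$$
Coresets of this kind are known [5, 14]. We prove the form that we need in Appendix A.

**Lemma 3** *For $\delta\in(0,1)$, a $\delta$-coreset of rank $\ell$ with $O(\ell/\delta^2)$ points can be computed deterministically from the Gram matrix. A union of $\delta$-coresets of disjoint sets is a $\delta$-coreset. A $\delta_2$-coreset of a $\delta_1$-coreset is a $\delta$-coreset with $1+2\delta=(1+2\delta_1)(1+2\delta_2)$.*

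For a block $B$ of indices, let $Y_B$ be its points and $\Gamma_B$ its covariance, and put
$$
\lambda_B=T_k(\Gamma_B)/k,\qquad \tau_i(B)=y_i^\top(\Gamma_B+\lambda_BI)^\dagger y_i .
$$
Let $\tilde\lambda_B$ and $\tilde\tau_i(B)$ be the same quantities computed with the covariance of the coreset of $B$ in place of $\Gamma_B$.

> **Algorithm 2** Extension of CNNM to Relative Error
>
> **Require:** $k$, $\epsilon\in(0,1]$, and an upper bound $n$ on the length of the stream. Set $L=\lfloor\log_2n\rfloor+3$, $\rho=(4L)^{1/3}\epsilon^{-4/3}$ and $\ell=\lceil Lk\rho\rceil$.
>
> 1. **Arrival:** The point $y_i$ forms a block and is its own coreset. Set $\hat y_i=y_i$ and $\pi_i=1$, and draw a uniform number $\omega_i\in(0,1)$.
> 2. **Merging:** Whenever two blocks have equal size, merge them. To form a block $B$ from its children:
>    - Compress the union of their coresets by Lem 3, with rank $\ell$ and $\delta=1/(8L)$. Let $P_B$ project on the span of the result.
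>    - Replace $\hat y_i$ by $P_B\hat y_i$ for all $i\in B$.
>    - Replace $\pi_i$ by $\min\{\pi_i,\ \rho(12L\tilde\tau_i(B)+2\|r_i\|^2/\tilde\lambda_B)\}$, where $0/0=0$.
>    - Keep only the new coreset and the points with $\omega_i\le\pi_i$.
> 3. **Final layer:** Merge all remaining blocks into one in the same way. Return $\tilde\Pi$ from Eqn (1), with $\mathcal I=\{i:\omega_i\le\pi_i\}$.

The updates are carried out only on the matrix $\sum_{i\in B}\hat y_i\hat y_i^\top$ and on the pairs $(y_i,\hat y_i)$ with $\omega_i\le\pi_i$. Mathematically, they define $\hat y_i$ and $\pi_i$ for every $i$, and both are deterministic. Since $\pi_i$ never increases, the final set $\mathcal I$ contains each $i$ independently with its final probability $\pi_i$.

## 4 Error Analysis of CNNM

We first bound the residuals left by the nested subsamples. We then show that the correction turns these bounds into a bound on the excess error.

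### 4.1 Residuals of the Nested Subsamples

The first lemma is related to online sampling by residuals and by leverage scores [21, 22]. The second uses an orthogonality argument of the kind familiar from hierarchical PCA [23].

**Lemma 4** *On a fixed layer $j$ of Alg 1, with $\nu=2^j$, we have*
$$\mathbb EW\preceq\nu I,\qquad \mathbb E\|W\|_F^2\le3\nu\operatorname{tr}(K),\qquad \operatorname{tr}W\le\operatorname{tr}(K).$$

**Lemma 5** *In Alg 2, let $r_i(B)$ be the residual just after $B$ is formed, and let $R_B$ be the matrix of these residuals for $i\in B$. Then*
$$
\|R_B\|^2\le\lambda_B/\rho,\qquad \|R_B\|_F^2\le4Lk\lambda_B .
$$
*Moreover, $\tfrac34\lambda_B\le\tilde\lambda_B\le\tfrac54\lambda_B$ and $\tfrac12\tau_i(B)\le\tilde\tau_i(B)\le2\tau_i(B)$. For every $i\in B$, the final residual satisfies*
$$
\|r_i\|^2\le\|r_i(B)\|^2+2L\,\frac{T_k(\Gamma)}k\,\tau_i(B).
$$

### 4.2 Upper Error Bounds of CNNM

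The next statement is the core of the analysis. It does not depend on how the approximations $\hat y_i$ were produced.

**Proposition 2** *Let $b>0$ satisfy $b\ge T_k(\Gamma)$, and let $\epsilon\in(0,1]$, $\lambda=b/k$ and $\nu=\epsilon^{4/3}\lambda$. Suppose that the possibly random vectors $\hat y_i$ satisfy*
$$
\mathbb EW\preceq\nu I,\qquad\mathbb E\|W\|_F^2\le3\nu b,\qquad\mathbb E\operatorname{tr}W\le b.\tag{3}
$$
*Suppose that, given these vectors, $\mathcal I$ contains each $i$ independently with probability*
$$
\pi_i\ge\min\Big\{1,\ \frac{\lambda\,y_i^\top(\Gamma+\lambda I)^{-1}y_i+\|r_i\|^2}{\nu}\Big\}.\tag{4}
$$
*Then $\mathbb E\,\mathcal E(\tilde\Pi)\le c\,\epsilon b$.*

The exponent has an informal explanation. Suppose that $D$ directions have nearly the same eigenvalue and compete for the top $k$ places. With $s$ points, sampling alone costs about $bk/\sqrt{Ds}$, which is small when $D$ is large. Projecting first limits the cost to about $b\sqrt{kD}/s$, which is small when $D$ is small. The two bounds meet at $D=\sqrt{ks}$, where both equal $b(k/s)^{3/4}$. The proof captures both regimes with a Schatten 4-norm.

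Combining Proposition 2 with Lem 4 and Lem 5 gives our upper bounds. The constant $c$ can be removed by rescaling $\epsilon$.

**Theorem 1** *For every PSD kernel and every fixed stream, Alg 1 has storage at most $3k/\epsilon^{4/3}$, and*
$$\mathbb E\,\mathcal E(\tilde\Pi)\le c\,\epsilon\operatorname{tr}(K).$$

**Theorem 2** *For every PSD kernel and every fixed stream of length at most $n$, where $n\ge2$, Alg 2 has storage $O(k\epsilon^{-4/3}\log^5n)$, and*
$$\mathbb E\|Y-\tilde\Pi Y\|_F^2\le(1+c\epsilon)\,T_k(\Gamma).$$

The proof of Thm 2 applies to any merge tree with at most $L$ layers. Hence several machines can each run Alg 2 and send their last block to a coordinator, which performs one more merge. This gives distributed KPCA in a single round for every kernel, with $O(k\epsilon^{-4/3}\log^5n)$ points per machine in expectation. The protocol of [24] sends fewer points, but it uses several rounds and explicit embeddings of particular kernels.

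## 5 Lower Bounds

We now show that the exponent of CNNM cannot be improved. Since $T_k(\Gamma)\le\operatorname{tr}(K)$, both theorems below also apply to relative error. They hold even when all diagonal entries of $K$ equal one and the length of the stream is known.

**Theorem 3** *There is an absolute constant $\epsilon_0>0$ such that the following holds for all $k\ge1$ and $0<\epsilon\le\epsilon_0$. A one-pass method that achieves $\mathcal E(\Pi)\le\epsilon\operatorname{tr}(K)$ with probability at least $2/3$ on every fixed stream has storage $\Omega(k/\epsilon^{4/3})$. This already holds for streams of length $O(k/\epsilon^{4/3})$.*

By Markov's inequality, the same bound holds for guarantees in expectation. The hard stream first presents many groups of noisy points. It then amplifies the noise directions of $k$ random groups. The optimal subspace depends on how these directions correlate with the earlier points, and only stored points can reveal those correlations.

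**Theorem 4** *For all $k\ge1$ and $0<\epsilon\le\epsilon_0$, a deterministic one-pass method that achieves $\mathcal E(\Pi)\le\epsilon\operatorname{tr}(K)$ on every stream has storage $\Omega(k/\epsilon^2)$.*

Thm 4 is tight up to logarithms. Merging coresets with rank $k$ and $\delta=\epsilon/(8L)$ stores $O(k\epsilon^{-2}\log^3n)$ points. By Eqn (2), the principal subspace of the final coreset has relative error at most $\epsilon$.

## 6 Conclusion

We presented a one-pass multi-scale Nyström method and showed that, for black-box kernels and fixed streams, the optimal number of stored points for KPCA is of order $k/\epsilon^{4/3}$. The bound is tight up to a constant for additive error and up to a power of $\log n$ for relative error. A second pass lowers the exponent to $1$, whereas forbidding randomness raises it to $2$. We do not know whether the logarithms in Thm 2 can be removed, and we have not studied the method in floating-point arithmetic.

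## A Proof of Lem 3

Absorb any existing weights into the vectors, and assume $\Gamma\ne0$. Put $\beta=T_\ell(\Gamma)/\ell$, $N=\Gamma+\beta I$ and $a_i=(N^\dagger)^{1/2}y_i$. Then $\sum_i a_ia_i^\top\preceq I$ and $q:=\sum_i\|a_i\|^2\le2\ell$.

Append the coordinate $\|a_i\|/\sqrt q$ to each $a_i$. The extended vectors have a covariance of norm at most $2$ and trace at most $2\ell+1$, and their Gram matrix is computable from that of the $y_i$. After rescaling, Lem 2 gives $O(\ell/\delta^2)$ nonzero weights for which $D=\sum_i(w_i-1)a_ia_i^\top$ satisfies
$$\|D\|\le\delta/4,\qquad|\operatorname{tr}D|\le\delta\ell/2 .$$
The second bound comes from the appended coordinate.

We have $\Gamma'-\Gamma=N^{1/2}DN^{1/2}$. Let $Q=I-\Pi$ and $T=\operatorname{tr}(Q\Gamma)\ge\ell\beta$. The matrix inequality in Eqn (2) follows from the bound on $\|D\|$. For the trace inequality, write
$$
\operatorname{tr}(Q(\Gamma'-\Gamma))=\beta\operatorname{tr}D+\operatorname{tr}\big(D(N^{1/2}QN^{1/2}-\beta I)\big).
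$$
The matrix $N^{1/2}QN^{1/2}-\beta I$ has the same eigenvalues as $QNQ-\beta I=Q\Gamma Q-\beta\Pi$. Its nuclear norm is thus at most $T+\ell\beta\le2T$. Each of the two terms is therefore at most $\delta T/2$ in absolute value.

Unions are coresets because Eqn (2) is additive for each fixed $\Pi$. For a composition, let $\Gamma'$ be the first coreset and $T'=\operatorname{tr}(Q\Gamma')$. Then $T'\le(1+\delta_1)T$ and
$$\Gamma'+(T'/\ell)I\preceq(1+2\delta_1)\big(\Gamma+(T/\ell)I\big).$$
Both errors are thus bounded with $\delta=\delta_1+\delta_2(1+2\delta_1)$. ∎

## B Proof of Lem 4

Let $Q_i$ project on the orthogonal complement of the points of $\mathcal J_j$ with index at most $i$, and let $Q_0=I$. Write $\mathbb E_i$ for expectation given $\alpha_1,\dots,\alpha_i$.

Put $g_i=Q_{i-1}y_i$. The residual $r_i$ is zero if $i$ is selected, and equals $g_i$ otherwise. A point with $\|y_i\|^2\ge\nu$ is always selected. Hence $\|r_i\|^2\le\min\{\nu,\|y_i\|^2\}$, which gives the trace bound.

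If $\|y_i\|^2<\nu$ and $g_i\ne0$, then
$$
\mathbb E_{i-1}[Q_{i-1}-Q_i]=\frac{\|y_i\|^2}{\nu}\cdot\frac{g_ig_i^\top}{\|g_i\|^2}\succeq\frac{g_ig_i^\top}\nu\succeq\frac{\mathbb E_{i-1}[r_ir_i^\top]}\nu .
$$
In all other cases $r_i=0$, so the inequality between the outer terms still holds. Telescoping gives
$$\mathbb E_i\sum_{m>i}r_mr_m^\top\preceq\nu I\qquad\text{for every }i\ge0 .$$
The case $i=0$ is the first claim. Finally,
$$
\mathbb E\|W\|_F^2=\mathbb E\sum_i\|r_i\|^4+2\,\mathbb E\sum_ir_i^\top\Big(\sum_{m>i}r_mr_m^\top\Big)r_i\le3\nu\,\mathbb E\operatorname{tr}W .\qquad∎
$$

## C Proof of Lem 5

The merge tree has at most $L$ layers, and $(1+1/(4L))^L<3/2$. By Lem 3, every block therefore holds a $\frac14$-coreset of rank $\ell\ge k$. Denote its covariance by $\Gamma'_B$.

The trace inequality in Eqn (2) gives the bounds on $\tilde\lambda_B$. The matrix inequality gives
$$
\pm(\Gamma_B'-\Gamma_B)\preceq\tfrac14\big(\Gamma_B+(k\lambda_B/\ell)I\big).
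$$
Hence $\Gamma'_B+\tilde\lambda_BI$ lies between $\frac12$ and $2$ times $\Gamma_B+\lambda_BI$. This proves the bounds on $\tilde\tau_i(B)$.

Let $Q_B=I-P_B$. Since $Q_B\Gamma'_B=0$, the last display implies
$$\|Q_BY_B\|^2\le k\lambda_B/\ell\le\lambda_B .$$
It follows that $\|Q_B(\Gamma_B+\lambda_BI)^{1/2}\|^2\le2\lambda_B$, and so
$$
\|Q_By_i\|^2\le2\lambda_B\tau_i(B)\qquad(i\in B).\tag{5}
$$

We use three elementary facts.

- We have $\sum_{i\in B}\tau_i(B)\le2k$.
- When $B$ grows, $\lambda_B$ does not decrease and $\tau_i(B)$ does not increase.
- Blocks at the same depth are disjoint. Superadditivity therefore gives $\sum_{B'\subseteq B}\lambda_{B'}\le L\lambda_B$, where the sum runs over the subtree of $B$.

If $B$ has children $B_1,\dots,B_m$, then
$$
R_B=Q_BY_B+P_B[R_{B_1},\dots,R_{B_m}],
$$
and the two terms have orthogonal ranges. Hence
$$\|R_B\|^2\le\|Q_BY_B\|^2+\sum_a\|R_{B_a}\|^2 .$$
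Likewise, $\|r_i(B)\|^2\le\|Q_By_i\|^2+\|r_i(B_a)\|^2$ for $i\in B_a$.

Unrolling the first recursion gives $\|R_B\|^2\le Lk\lambda_B/\ell\le\lambda_B/\rho$. Unrolling the second below $B$, with Eqn (5), gives $\|R_B\|_F^2\le4Lk\lambda_B$. Unrolling it from the root down to $B$ gives the bound on the final residual. ∎

## D Proof of Proposition 2

Let $v_a$ be orthonormal eigenvectors of $\Gamma$, and let $\Pi^*$ project on $v_1,\dots,v_k$. Set
$$
\Delta=\tilde\Pi-\Pi^*,\quad \mathcal E=\mathcal E(\tilde\Pi),\quad\sigma=\sigma_{k+1},\quad\theta=\max\{\epsilon\lambda,\min\{\sigma,\lambda\}\},\quad A=\Gamma+\theta I .
$$
Then $\nu\le\epsilon\lambda\le\theta\le\lambda$. The matrix $\Delta$ has rank at most $2k$, and $\|\Delta\|_F^2\le2k$.

Let $P_H$ project on the eigenvectors with $\sigma_a\ge\theta/2$, and let $P_L=I-P_H$. The projector $P_H$ is deterministic, and
$$\operatorname{rank}P_H\le k+2b/\theta\le3b/\theta .$$

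### D.1 The excess error controls $\Delta$

We use the spectral form of the excess error, as in [25]. Put $w_a=v_a^\top\tilde\Pi v_a$ and $m_a=\|\Delta v_a\|^2$. Then $m_a=1-w_a$ for $a\le k$, and $m_a=w_a$ for $a>k$. Since $\sum_aw_a\le k$,
$$
\mathcal E=\sum_{a\le k}\sigma_am_a-\sum_{a>k}\sigma_am_a\ \ge\ \sum_a|\sigma_a-\sigma|\,m_a .\tag{6}
$$
Also $\sum_{a>k}\sigma_am_a\le\min\{k\sigma,b\}\le k\theta$. Therefore
$$
\|A^{1/2}\Delta\|_F^2=\mathcal E+2\sum_{a>k}\sigma_am_a+\theta\|\Delta\|_F^2\le\mathcal E+4k\theta .\tag{7}
$$

On the range of $P_L$ we have the stronger bound
$$
\|A^{1/2}\Delta P_L\|_F^2\le5\mathcal E+4\epsilon b .\tag{8}
$$
If $\sigma<\epsilon\lambda$, then $\theta=\epsilon\lambda$ and this follows from Eqn (7). Otherwise $\theta\le\sigma$. The eigenvalues belonging to $P_L$ are then below $\sigma/2$, so Eqn (6) gives $\sigma\|\Delta P_L\|_F^2\le2\mathcal E$. Since $A\preceq|\Gamma-\sigma I|+2\sigma I$, the left side of Eqn (8) is at most $\mathcal E+4\mathcal E$.

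### D.2 Splitting the sampling error

Let $P_W$ project on the eigenvectors of $P_LWP_L$ with eigenvalue greater than $\theta$. Define the projectors $P_1=P_H+P_W$ and $P_2=P_L-P_W$, whose sum is $I$. We have $\operatorname{tr}(P_WW)\le\|W\|_F^2/\theta$. Together with Eqn (3), this gives
$$
\|P_2WP_2\|\le\theta,\qquad\mathbb E\operatorname{tr}(P_1W)\le6\nu b/\theta .\tag{9}
$$

Put $u_i=A^{-1/2}y_i$ and $\eta_i=\mathbf 1\{i\in\mathcal I\}/\pi_i-1$. If $\pi_i=1$, then $\eta_i=0$, so all sums below are restricted to indices with $\pi_i<1$. Since $\theta(\Gamma+\theta I)^{-1}\preceq\lambda(\Gamma+\lambda I)^{-1}$, Eqn (4) gives
$$
\|u_i\|^2\le\frac\nu\theta\pi_i,\qquad\|r_i\|^2\le\nu\pi_i .\tag{10}
$$
Moreover, $\sum_i u_iu_i^\top\preceq I$ and $\sum_i\|u_i\|^2\le k+b/\theta\le2b/\theta$.

Define
$$
X_1=\sum_i\eta_iu_i(P_1r_i)^\top,\qquad X_2=\sum_i\eta_iu_i(P_2r_i)^\top,\qquad X_3=\sum_i\eta_ir_ir_i^\top .
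$$
By Eqn (1),
$$\tilde\Gamma-\Gamma=\sum_i\eta_i\big(y_ir_i^\top+r_iy_i^\top-r_ir_i^\top\big).$$
The choice of $\tilde\Pi$ gives $\operatorname{tr}(\Delta\tilde\Gamma)\ge0$. Hence, with the Frobenius inner product,
$$
\mathcal E\le\operatorname{tr}(\Delta(\tilde\Gamma-\Gamma))=2\langle A^{1/2}\Delta,X_1\rangle+2\langle A^{1/2}\Delta P_L,X_2\rangle-\langle\Delta,X_3\rangle .
$$

If $Z$ has rank at most $2k$ and $p\ge2$, the inequalities of von Neumann and Hölder give
$$|\langle Z,X\rangle|\le\|Z\|_F\,(2k)^{1/2-1/p}\,\|X\|_p .$$
Set $x_1=(2k)^{1/4}\|X_1\|_4$, $x_2=(2k)^{1/3}\|X_2\|_6$ and $x_3=(2k)^{3/4}\|X_3\|_4$. By Eqns (7) and (8),
$$
\mathcal E\le2x_1\sqrt{\mathcal E+4k\theta}+2x_2\sqrt{5\mathcal E+4\epsilon b}+x_3 .
$$
Absorbing the terms in $\sqrt{\mathcal E}$ into the left side yields
$$
\mathcal E\lesssim x_1^2+\sqrt{k\theta}\,x_1+x_2^2+x_3+\epsilon b .\tag{11}
$$

### D.3 Moments of the three terms

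Condition on the vectors $\hat y_i$. The $\eta_i$ are then independent and centered, and $\mathbb E|\eta_i|^p\le\pi_i^{1-p}$ for $p\ge2$. For $X=\sum_i\eta_if_ig_i^\top$, Lem 1 bounds the conditional expectation of $\|X\|_p^p$ by $c_p$ times
$$
\operatorname{tr}V^{p/2}+\operatorname{tr}V'^{\,p/2}+\sum_i\pi_i^{1-p}\|f_i\|^p\|g_i\|^p,\tag{12}
$$
where $V=\sum_i\|g_i\|^2f_if_i^\top/\pi_i$ and $V'=\sum_i\|f_i\|^2g_ig_i^\top/\pi_i$. We now use Eqn (10) and the identity $\nu^3b=\epsilon^4\lambda^4k$.

**The term $X_1$, with $p=4$:** Here
$$V\preceq\nu I,\qquad \operatorname{tr}V\le(\nu/\theta)\operatorname{tr}(P_1W),\qquad V'\preceq(\nu/\theta)P_1WP_1 .$$
So Eqn (12) is at most
$$
\frac{\nu^2}\theta\operatorname{tr}(P_1W)+\frac{\nu^2}{\theta^2}\|W\|_F^2+\frac{\nu^3}{\theta^2}\operatorname{tr}W .
$$
By Eqns (3) and (9), its expectation is at most $10\nu^3b/\theta^2$. Hence $\mathbb Ex_1^4\lesssim(k\epsilon^2\lambda^2/\theta)^2$, which gives $\sqrt{k\theta}\,\mathbb Ex_1\lesssim\epsilon b$. Since $\theta\ge\epsilon\lambda$, it also gives $\mathbb Ex_1^2\lesssim\epsilon b$.

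**The term $X_2$, with $p=6$:** Here $V\preceq\nu I$ and $V'\preceq(\nu/\theta)P_2WP_2\preceq\nu I$. Both have trace at most $\nu\sum_i\|u_i\|^2\le2\nu b/\theta$. The last sum in Eqn (12) is at most $(\nu/\theta)^2\nu^3\sum_i\|u_i\|^2$. Hence
$$
\mathbb E\|X_2\|_6^6\lesssim\nu^3b/\theta\le\epsilon^3\lambda^3k ,
$$
and so $\mathbb Ex_2^2\lesssim\epsilon b$.

**The term $X_3$, with $p=4$:** Here $V=V'\preceq\nu W$, and the last sum in Eqn (12) is at most $\nu^3\operatorname{tr}W$. By Eqn (3), $\mathbb E\|X_3\|_4^4\lesssim\nu^3b$, and so $\mathbb Ex_3\lesssim\epsilon b$.

Taking expectations in Eqn (11) completes the proof. ∎

## E Proofs of Thm 1 and Thm 2

**Thm 1.** The integer $j_n$ is deterministic. Put $\nu=2^{j_n}$ and $b=s\nu$. Then $\operatorname{tr}(K)\le b<2\operatorname{tr}(K)$ and $\nu=\epsilon^{4/3}b/k$.

Lem 4 gives Eqn (3). Each of the two terms in the numerator of Eqn (4) is at most $\|y_i\|^2$, so Eqn (4) holds. The numbers $\omega_i$ are independent of the vectors $\hat y_i$. Proposition 2 now gives the error bound, and Proposition 1 gives the storage bound. ∎

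**Thm 2.** Let $\lambda_*=T_k(\Gamma)/k$. If $\lambda_*=0$, then $W=0$ by Lem 5, so $\tilde\Gamma=\Gamma$ and the output is exact.

Otherwise, apply Proposition 2 with $b=4Lk\lambda_*$ and with $\epsilon/(4L)$ in place of $\epsilon$. Its parameters become $\lambda=4L\lambda_*$ and $\nu=\lambda_*/\rho$. Lem 5 at the root gives $\|W\|\le\nu$ and $\operatorname{tr}W\le b$, which imply Eqn (3).

For every block $B$ containing $i$, we have $y_i^\top(\Gamma+\lambda I)^{-1}y_i\le\tau_i(B)$ and $\lambda_B\le\lambda_*$. By Lem 5,
$$
\frac{\lambda\, y_i^\top(\Gamma+\lambda I)^{-1}y_i+\|r_i\|^2}\nu
\le\rho\Big(6L\tau_i(B)+\frac{\|r_i(B)\|^2}{\lambda_*}\Big)
\le\rho\Big(12L\tilde\tau_i(B)+\frac{2\|r_i(B)\|^2}{\tilde\lambda_B}\Big).
$$
Here $r_i(B)=0$ whenever $\tilde\lambda_B=0$. The final $\pi_i$ is a minimum of $1$ and of such right-hand sides, so Eqn (4) holds. Thus
$$\mathbb E\,\mathcal E(\tilde\Pi)\le c\,\frac{\epsilon}{4L}\,b=c\,\epsilon\,T_k(\Gamma).$$

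There are $O(L)$ blocks at any time. Each has a coreset of $O(\ell L^2)$ points. By Lem 5 and $\sum_{i\in B}\tau_i(B)\le2k$, each also satisfies $\sum_{i\in B}\pi_i=O(\rho Lk)$. The storage is therefore $O(k\rho L^4)=O(k\epsilon^{-4/3}\log^5n)$. ∎

## F Proof of Thm 3

Let $N$ be the largest even integer with $12\epsilon N^{3/2}<1$. For small $\epsilon_0$, we have $N\ge640$ and $N^2=\Theta(\epsilon^{-4/3})$. All points below have squared norm $2$. Dividing them by $\sqrt2$ gives a unit diagonal and does not change $\mathcal E/\operatorname{tr}(K)$.

**The stream:** Take $kN$ groups, divided into $k$ families of $N$ groups. Group $g$ has vectors $u_g,e_{g1},\dots,e_{gN}$, and all these vectors are orthonormal.

The first phase presents the points $u_g+\xi_{gj}e_{gj}$ in a fixed order, where the $\xi_{gj}$ are independent uniform signs. Next, one group in each family is chosen uniformly at random and called *active*. For each active $g$ and each $j$, the second phase presents $N/2$ copies of $\sqrt2\,e_{gj}$. The length of the stream is $3kN^2/2$, and $\operatorname{tr}(K)=3kN^2$.

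The covariance is a direct sum over the groups. Group $g$ contributes
$$
Nu_gu_g^\top+\sum_j\xi_{gj}\big(u_ge_{gj}^\top+e_{gj}u_g^\top\big)+\big(1+N\mathbf 1\{g\text{ active}\}\big)\sum_je_{gj}e_{gj}^\top .\tag{13}
$$
Testing the unit vectors $(u_g+N^{-1/2}\sum_j\xi_{gj}e_{gj})/\sqrt2$ of the active groups gives
$$
\sum_{a\le k}\sigma_a\ge k\big(N+\tfrac12+\sqrt N\big).\tag{14}
$$

**What the method knows:** Let $S$ be the set of points held at the end of the first phase. The Gram matrix of that phase does not depend on the signs. Hence $S$ is independent of the signs and of the active groups.

Condition on the method's random numbers, the active groups, and the signs of the points of $S$. This fixes every kernel value that the method sees and every vector that it can use in its output. Thus the output $\Pi$ is fixed, while the remaining signs are still independent and uniform.

Let $\bar\Gamma$ be the conditional mean of $\Gamma$. It is obtained from Eqn (13) by keeping only the cross terms of points in $S$. Let $m_g\le N$ be the number of such points in group $g$.

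For an inactive group, the eigenvalues of $\bar\Gamma$ are ones, together with the eigenvalues of the PSD matrix
$$\begin{pmatrix}N&\sqrt{m_g}\\\sqrt{m_g}&1\end{pmatrix}.$$
All are at most $N+1$. For an active group, the cross term has at most one positive eigenvalue, equal to $\sqrt{m_g}$, and the other terms are bounded by $(N+1)I$. Therefore
$$
\operatorname{tr}(\Pi\bar\Gamma)\le k(N+1)+\sum_{g\text{ active}}\sqrt{m_g}.\tag{15}
$$

**The error:** Suppose that $\mathbb E|S|\le kN^2/160$. Each group is active with probability $1/N$, so $\mathbb E\sum_{g\text{ active}}m_g\le kN/160$. With probability at least $9/10$, this sum is at most $kN/16$. By Cauchy–Schwarz, the last term in Eqn (15) is then at most $k\sqrt N/4$.

The remaining part of the captured variance is
$$
\operatorname{tr}(\Pi(\Gamma-\bar\Gamma))=2\sum_{(g,j)\notin S}\xi_{gj}\,u_g^\top\Pi e_{gj}.
$$
Its conditional mean is zero, and its conditional variance is at most $4\|\Pi\|_F^2\le4k$. By Chebyshev's inequality, it exceeds $k\sqrt N/4$ with probability at most $64/(kN)\le1/10$.

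Combining these bounds with Eqns (14) and (15), with probability at least $4/5$ we have
$$
\mathcal E(\Pi)\ge\frac{k(\sqrt N-1)}2\ge\frac{k\sqrt N}4=\frac{\operatorname{tr}(K)}{12N^{3/2}}>\epsilon\operatorname{tr}(K).
$$
The method thus fails with probability at least $4/5$ on some fixed stream, a contradiction. Hence $\mathbb E|S|>kN^2/160=\Omega(k/\epsilon^{4/3})$. ∎

## G Proof of Thm 4

Let $N$ be the largest even integer with $12\epsilon\sqrt N<1$. For small $\epsilon_0$, we have $N\ge16$ and $N=\Theta(\epsilon^{-2})$.

Use the first phase of Appendix F with only $k$ groups. Its Gram matrix does not depend on the signs, so a deterministic method ends the phase with a fixed set $S$. Suppose that $|S|\le kN/2$, and let $U_g$ be the set of discarded indices in group $g$.

Give the points of $S$ the sign $+1$, and give all points of $U_g$ a common sign $\xi_g$. Put
$$z_g=|U_g|^{-1/2}\sum_{j\in U_g}e_{gj}.$$
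If $U_g$ is empty, let $z_g$ be a new orthogonal unit vector. The second phase presents $N/2$ copies of $\sqrt2\,z_g$ for each $g$. Then $\operatorname{tr}(K)=3kN$.

Neither the kernel values seen by the method nor the vectors available for its output depend on $\xi_1,\dots,\xi_k$. So the output $\Pi$ is the same for all choices of these signs.

Averaging $\Gamma$ over the signs removes the cross terms between $u_g$ and $z_g$. The resulting matrix has $z_g$ as an eigenvector with eigenvalue at most $N+1$. Its other eigenvalues are also at most $N+1$, as for the inactive groups in Appendix F. Hence $\operatorname{tr}(\Pi\Gamma)\le k(N+1)$ for some choice of signs.

For that choice, the unit vectors $(u_g+\xi_gz_g)/\sqrt2$ give
$$
\sum_{a\le k}\sigma_a\ge kN+\sum_g\sqrt{|U_g|}\ge kN+\frac1{\sqrt N}\sum_g|U_g|\ge kN+\frac{k\sqrt N}2 .
$$
Therefore
$$\mathcal E(\Pi)\ge k\Big(\frac{\sqrt N}2-1\Big)\ge \frac{k\sqrt N}4=\frac{\operatorname{tr}(K)}{12\sqrt N}>\epsilon\operatorname{tr}(K),$$
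a contradiction. Thus $|S|>kN/2=\Omega(k/\epsilon^2)$. ∎
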